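# THE MINIMAX RATE OF PAIRWISE REGRESSION LEARNING FOR EVERY PAIRWISE MERCER KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a pairwise kernel do not determine how fast one can learn in its pairwise reproducing kernel Hilbert space (PRKHS). We find the minimax $L^2$ risk of pairwise regression, up to absolute constants, for every pairwise Mercer kernel bounded by one, every input distribution and every sample size $T\ge2$. The target lies in the unit ball, the conditional variance is at most one, and the reducing function is least favourable. The answer is a convex program built on a new capacity, the slice trace. An online algorithm attains it when the input distribution is known. Otherwise a semidefinite program attains it up to an additive $O(\log T/T)$. We evaluate the rate for families of Jacobi and Sobolev kernels. For these, under polynomial decay, a preconditioned online gradient algorithm is optimal. In general, minimizing the pairwise risk is not optimal: for each large $T$ there is a kernel with minimax risk $O(1/T)$ on which every penalized pairwise least squares scheme has risk at least of order $T^{-1/2}$.

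*Key words and phrases.* Online pairwise learning, minimax rate, pairwise reproducing kernel Hilbert space, Jacobi polynomials, convex duality.

## 1. Introduction

Ranking and similarity learning fit a function of two inputs to the pairs formed from one sample. This paper determines how fast that can be done in a given PRKHS, and by which algorithms.

### 1.1. Online pairwise learning algorithms

Let $X\subset\mathbb R^d$ be compact and $Y=\mathbb R$. The samples $z_t=(x_t,y_t)$, $1\le t\le T$, are independent with law $\rho$, whose marginal on $X$ is $\mu$. A Borel *reducing function* $\delta:Y^2\to\mathbb R$ gives the pair $(x_i,x_j)$ the response $\delta_{ij}=\delta(y_i,y_j)$. We write $w=(x,x')$, and $\|\cdot\|_2$ for the norm of $L^2(\mu^2)$. The pairwise regression function is
$$f_\rho(x,x')=\mathbb E[\delta(y,y')\mid x,x'].$$

Let $K$ be a pairwise Mercer kernel, that is, a continuous positive semidefinite kernel on $X^2$. Throughout, $K(w,w)\le1$. Its PRKHS is $\mathcal H_K$, with unit ball $B$.

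Wang, Chen and Sheng [18] constructed symmetric and antisymmetric PRKHSs from Jacobi polynomials. They studied the loss $V_\sigma(r)=\sigma^2(\sqrt{1+r^2/\sigma^2}-1)$ and the algorithm
$$f_{t+1}=f_t-\eta_t\Big(\frac1{t-1}\sum_{j<t}V_\sigma'\big(f_t(x_t,x_j)-\delta_{tj}\big)K_{(x_t,x_j)}+\lambda f_t\Big).\tag{1.1}$$
Their bound for the expected squared $K$-distance to the regularized risk minimizer is $O(\sigma\lambda^{-2}T^{-1/2})$. Related last-iterate bounds appear in [7, 10, 19]. These sample error estimates are capacity independent, so they do not say which PRKHSs are easy to learn.

### 1.2. The capacity of a PRKHS

In pointwise learning, optimal rates are described by the effective dimension $\mathcal N(\lambda)$, a function of the kernel's eigenvalues [3]. Applied to $T/2$ disjoint pairs, that theory leads to the bound $\lambda+\mathcal N(\lambda)/T$. Capacity dependent rates for ranking and other pairwise problems are given in [16, 21, 22].

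Using all pairs can help. Clémençon, Lugosi and Vayatis [4] exploited the small variance of Hoeffding projections. Graham, Niu and Powell [6] showed that pointwise and uniform rates for Hölder functions of two $d$-dimensional inputs involve $d$ rather than $2d$. To our knowledge, the optimal rate for a general pairwise kernel was unknown.

Our results concern targets in $B$ and bounded conditional second moments.

- Theorem 4.1 gives the minimax risk for every $K$, $\mu$ and $T$, in the worst case over $\delta$. Theorem 4.2 attains it without knowledge of $\mu$, up to an additive $O(\log T/T)$.
- Theorem 4.3 bounds the last iterate of a preconditioned form of (1.1), with no logarithmic loss. Corollaries 1 and 2 give two families on which this algorithm is optimal. Their rates are set by the maximum degree of a graph and by a codimension.
- Theorem 4.4 shows that for other kernels pairwise least squares can lose a factor $\sqrt T$, whatever the penalty.

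Comparing linear estimators with least favourable priors is a classical method [5]. Our duality argument follows the pattern of Juditsky and Nemirovski [8], who allow uncertain noise covariances, and of Pathak, Wainwright and Xiao [13], who treat ellipsoids under random design. The new tasks are to identify the covariances that pairs can produce, and to realize the worst one with independent, fully observed labels. For the second task we borrow additive secret sharing from cryptography.

Section 2 defines the capacity and Section 3 the algorithms. The results are stated in Section 4 and proved in Section 5. The constants $c,C>0$ are absolute unless stated otherwise, and $A\asymp A'$ means $cA'\le A\le CA'$.

## 2. Slice traces and norming kernels

Let $G$ be a bounded Borel positive semidefinite kernel on $X^2$ with separable space $\mathcal H_G$. Put $L_Gf=\int f(w)G_w\,d\mu^2(w)$ and
$$m_1(x)=\sup_{\|g\|_G\le1}\Big(\int|g(x,x')|\,d\mu(x')\Big)^2=\sup_{|a|\le1}\Big\|\int a(x')G_{(x,x')}\,d\mu(x')\Big\|_G^2 .$$
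The two forms agree by exchanging suprema. Define $m_2$ in the same way with the two arguments exchanged. The *slice trace* and the *trace* of $G$ are
$$\mathcal M(G)=\int(m_1+m_2)\,d\mu,\qquad \mathcal N(G)=\int G(w,w)\,d\mu^2(w).$$
Since $G(w,w)=\sup_{\|g\|_G\le1}g(w)^2$, the trace measures how large a function can be at a point. The slice trace measures how large it can be along a whole slice $\{x\}\times X$. Always $\mathcal M(G)\le2\mathcal N(G)$.

For $\lambda>0$, we call $(\lambda,G)$ a *norming pair* if
$$\|f\|_2^2\le\|L_Gf\|_G^2+\lambda\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K.\tag{2.1}$$
We do not require $\mathcal H_G\subset\mathcal H_K$. Define
$$\mathcal S_T(G)=\frac{\mathcal M(G)}T+\frac{\mathcal N(G)}{T^2},\qquad \mathcal V_T=\inf_{(\lambda,G)\text{ norming}}\big\{\lambda+\mathcal S_T(G)\big\}.\tag{2.2}$$
The constraint is linear in $(\lambda,G)$ and the objective is convex.

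One norming pair is always available. Let $K^\lambda$ be the reproducing kernel of $\mathcal H_K$ under the norm $\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_K^2$. It is obtained by replacing each eigenvalue $\lambda_n$ of $K$ with $\lambda_n/(\lambda_n+\lambda)$, so $\mathcal N(K^\lambda)$ is the effective dimension.

**Proposition 1.** *The pair $(\lambda,K^\lambda)$ is norming, and $K^\lambda(w,w)\le1/\lambda$.*

*Proof.* We have $\|f\|_2^2=\langle L_{K^\lambda}f,f\rangle_\lambda$. Hence for $f\ne0$,
$$\|L_{K^\lambda}f\|_\lambda^2\ge\|f\|_2^4/\|f\|_\lambda^2\ge\|f\|_2^2-\lambda\|f\|_K^2 .$$
The second claim follows from $|f(w)|\le\|f\|_K\le\lambda^{-1/2}\|f\|_\lambda$. ∎

### 2.1. Kernels built from Jacobi polynomials

Let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-x)^\alpha(1+x)^\beta$, where $\alpha,\beta>-1$. Let $p_0=1,p_1,\dots$ be its orthonormal polynomials. Take for $\{\phi_{jk}\}$ one of the following systems, normalized in $L^2(\mu^2)$:

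1. the products $p_j\otimes p_k$, for $j,k\ge0$;
2. the symmetric functions $p_j\otimes p_k+p_k\otimes p_j$, for $j\ge k$;
3. the antisymmetric functions $p_j\otimes p_k-p_k\otimes p_j$, for $j>k$.

Consider a uniformly convergent series
$$K(w,w')=\sum\lambda_{jk}\phi_{jk}(w)\phi_{jk}(w'),\qquad\lambda_{jk}\ge0.\tag{2.3}$$
The Jacobi kernels on the square in [18], with the same weight in both variables, are the cases where $\lambda_{jk}$ depends only on $j+k$ or on $\max(j,k)$.

Regard the pairs $(j,k)$ with $\lambda_{jk}>\lambda$ as the edges of a graph on $\{0,1,\dots\}$. The degree of a vertex is the number of edges containing it. Let $\Delta(\lambda)$ be the maximum degree.

### 2.2. Kernels built from a comparison map

Let $\Phi:X^2\to\mathbb R^m$ be continuous and let $s>m/2$ be an integer. Composing the Sobolev kernel with $\Phi$, and rescaling so that $K(w,w)\le1$, gives
$$\mathcal H_K=\{h\circ\Phi:\ h\in H^s(\mathbb R^m)\}.\tag{2.4}$$
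We call $\Phi$ *regular of slice rank* $r\in[0,m]$ if there is $A$ such that, for all $x\in X$ and all cubes $Q$ of side $\ell\le1$:

- (R1) $\mu^2(\Phi\in Q)\le A\ell^m$;
- (R2) $\mu(\Phi(x,\cdot)\in Q)+\mu(\Phi(\cdot,x)\in Q)\le A\ell^r$;
- (R3) $\Phi(\{x\}\times X)$ is covered by at most $A\ell^{-r}$ cubes of side $\ell$.

For example, let $\mu$ have a bounded density on $[0,1]^d$, and write $x=(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$. Then
$$\Phi(x,x')=(u,u',v-v')\tag{2.5}$$
is regular, with $m=d+k$ and $r=d$.

## 3. The learning algorithms

**(1) An online gradient algorithm.** Let $\sigma\in(0,\infty]$, with $V_\infty(r)=r^2/2$. Let $f_\sigma$ minimize $\mathcal E_\sigma(f)=\mathbb E\,V_\sigma(f(x,x')-\delta(y,y'))$ over $B$. Put
$$c_\sigma=\tfrac12(1+9/\sigma^2)^{-3/2},\qquad\eta_t=\frac3{c_\sigma(t+1)}.$$
Let $\Pi$ be the projection onto $B$ in the norm $\|\cdot\|_\lambda$. Starting from $f_2=0$, set
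$$f_{t+1}=\Pi(f_t-\eta_tg_t),\qquad g_t=\frac1{t-1}\sum_{j<t}V_\sigma'\big(f_t(x_t,x_j)-\delta_{tj}\big)K^\lambda_{(x_t,x_j)}.\tag{3.1}$$
This is (1.1) with $K^\lambda$ in place of $K$ and a projection in place of the penalty. Reweighting an orthogonal expansion inside a stochastic gradient method is used for pointwise regression in [20].

**(2) An online algorithm with a norming kernel.** Fix a norming pair $(\lambda,G)$. Starting from $U_1=0$, set for $t\ge2$
$$\begin{aligned}U_t&=\Big(1-\frac2t\Big)U_{t-1}+\frac1{t(t-1)}\sum_{j<t}\big(\delta_{tj}G_{(x_t,x_j)}+\delta_{jt}G_{(x_j,x_t)}\big),\\ f_{t+1}&=\arg\min_{f\in\mathcal H_K}\big\{\|L_Gf-U_t\|_G^2+\lambda\|f\|_K^2\big\}.\end{aligned}\tag{3.2}$$
The map $U_t\mapsto f_{t+1}$ is linear and does not depend on $t$. Measuring residuals with a second kernel is the idea of kernel moment methods [11].

**(3) An algorithm for an unknown marginal.** Both algorithms above use $\mu$. The following batch method does not.

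Let $N=T(T-1)$, and let $\mathbf G\succeq0$ be an $N\times N$ matrix indexed by the pairs $(i,j)$ with $i\ne j$. For $h\in\mathbb R^N$ put $|h|_{\mathbf G}^2=N^{-2}h^\top\mathbf Gh$. Here a function $f$ stands for the array $f(x_i,x_j)$. For $A\succeq0$ put
$$\nu(A)=\max\{\operatorname{tr}AW:W\succeq0,\ W_{jj}\le1\}=\min\{\operatorname{tr}D:D\succeq A,\ D\text{ diagonal}\}.$$
Let $\mathbf G_{i\cdot}$ and $\mathbf G_{\cdot i}$ be the principal submatrices on the pairs with first, respectively second, index $i$. Define
$$\widehat{\mathcal S}(\mathbf G)=\frac1{N^2}\Big(\sum_i\big[\nu(\mathbf G_{i\cdot})+\nu(\mathbf G_{\cdot i})\big]+\operatorname{tr}\mathbf G\Big),\qquad\|f\|_T^2=\frac1{\lfloor T/2\rfloor}\sum_{i\le T/2}f(x_{2i-1},x_{2i})^2 .$$
Choose $\lambda\ge0$ and $\mathbf G\succeq0$ to minimize $\lambda+\widehat{\mathcal S}(\mathbf G)$ subject to
$$\|f\|_T^2\le|f|_{\mathbf G}^2+\lambda\|f\|_K^2\qquad\text{for all }f\in\mathcal H_K.\tag{3.3}$$
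It suffices to impose (3.3) on the span of the $K_{(x_i,x_j)}$. So this is a semidefinite program of size polynomial in $T$, and it involves only the inputs. The output is
$$\hat f\in\arg\min_{f\in B}|f-(\delta_{ij})|_{\mathbf G}.\tag{3.4}$$
Ties are broken by least norm.

## 4. The performance

Throughout, $T\ge2$. The proofs are in Section 5.2.

### 4.1. The minimax risk

Let $\mathcal P_\delta$ be the set of all $\rho$ with marginal $\mu$ such that $f_\rho\in B$ and $\operatorname{Var}(\delta(y,y')\mid x,x')\le1$, up to null sets. Define
$$\mathcal R_T(\delta)=\inf_{\hat f}\sup_{\rho\in\mathcal P_\delta}\mathbb E\|\hat f-f_\rho\|_2^2,\qquad\mathcal R_T=\sup_\delta\mathcal R_T(\delta).$$
The estimator knows $K$, $\mu$ and $\delta$, and it sees $z_1,\dots,z_T$ in full.

**Theorem 4.1.** *For every pairwise Mercer kernel with $K(w,w)\le1$ and every $\mu$,*
$$2^{-15}\,\mathcal V_T\le\mathcal R_T\le8\,\mathcal V_T .$$
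*More precisely:*

*(i) For every $\delta$ and $\rho\in\mathcal P_\delta$, algorithm (3.2) satisfies $\mathbb E\|f_{T+1}-f_\rho\|_2^2\le\lambda+8\mathcal S_T(G)$.*

*(ii) For some $\delta$, depending on $K,\mu,T$, the lower bound holds already over those $\rho\in\mathcal P_\delta$ under which $\delta(y,y')$ is Gaussian given $x,x'$.*

*(iii) For some $\delta$ with $|\delta|\le3$, we have $\mathcal R_T(\delta)\ge c\,\mathcal V_T/\log T$.*

*If all functions in $\mathcal H_K$ are symmetric, or all are antisymmetric, then $\delta$ in (ii) and (iii) can be given the same symmetry.*

**Theorem 4.2.** *For every such $K$, every $\mu$ and $\delta$, and every $\rho\in\mathcal P_\delta$, the estimator (3.4) satisfies*
$$\mathbb E\|\hat f-f_\rho\|_2^2\le C\Big(\mathcal V_T+\frac{\log T}T\Big).$$

### 4.2. Learning rates

The gradient algorithm attains the objective of (2.2) at $G=K^\lambda$. It needs no assumption on $f_\rho$.

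**Theorem 4.3.** *Let $\lambda>0$ and $\sigma\in(0,\infty]$. If $\mathbb E[\delta(y,y')^2\mid x,x']\le2$, then algorithm (3.1) satisfies*
$$\mathbb E\|f_{T+1}-f_\sigma\|_\lambda^2\le C\Big(\lambda+\frac{\mathcal M(K^\lambda)}{c_\sigma^2T}+\frac{\mathcal N(K^\lambda)}{c_\sigma^2T^2}\Big).$$
*If $f_\sigma$ also minimizes $\mathcal E_\sigma$ over $\mathcal H_K$, the same bound holds for $\mathbb E\,\mathcal E_\sigma(f_{T+1})-\mathcal E_\sigma(f_\sigma)$.*

In the next two corollaries, statements about (3.1) refer to $\mathbb E\|f_{T+1}-f_\sigma\|_2^2$ under this moment condition. Their constants may depend on $K$, $\mu$ and $\sigma$.

**Corollary 1.** *Let $K$ be the Jacobi kernel (2.3). Assume that $\alpha,\beta\le-1/2$, or that the vertex $0$ has degree $\Delta(\lambda)$ for every $\lambda$. Then, with constants depending only on $\alpha,\beta$,*
$$\mathcal R_T\asymp\inf_{\lambda>0}\Big\{\lambda+\frac{\Delta(\lambda)}T\Big\}.$$
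*If $\Delta(\lambda)\asymp\lambda^{-\gamma}$ as $\lambda\to0$, with $0\le\gamma<1$, then (3.1) with $\lambda=T^{-1/(1+\gamma)}$ attains the optimal rate $T^{-1/(1+\gamma)}$.*

The degree condition holds for the kernels of [18] mentioned in Section 2.1 when their coefficients decrease. For coefficients proportional to $(n+1)^{-2s}$, with $s$ large enough for uniform convergence, the rate is $T^{-2s/(2s+1)}$. The effective dimension would give only $T^{-2s/(2s+2)}$.

**Corollary 2.** *Let $\mathcal H_K$ be the space (2.4), with $\Phi$ regular of slice rank $r$. Then, with constants independent of $T$,*
$$\mathcal R_T\asymp T^{-\frac{2s}{2s+m-r}} .$$
*Algorithm (3.1) with $\lambda=T^{-2s/(2s+m-r)}$ attains this rate.*

Thus the dimension that matters is the codimension of a slice. For the map (2.5) the rate is $T^{-2s/(2s+k)}$. The case $k=d$ has the exponent found in [6]. The case $k=0$ shows that an $H^s$ function of $x-x'$, with $s>d/2$, is learned at the rate $1/T$ in every dimension.

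Finally, we show that the freedom to choose $G$ matters. Let $\mu$ be uniform on $[0,1]$, let $e_k(x)=\sqrt2\cos2\pi kx$, and put
$$\phi_k(x,x')=\frac{e_k(x)+e_k(x')-e_k(x-x')}{\sqrt3},\qquad K(w,w')=\frac1{6D}\sum_{k=1}^D\phi_k(w)\phi_k(w').\tag{4.1}$$
Let $\widehat{\mathcal E}(f)=N^{-1}\sum_{i\ne j}(f(x_i,x_j)-\delta_{ij})^2$. Call an estimator *risk based* if it uses the labels only through the function $f\mapsto\widehat{\mathcal E}(f)-\widehat{\mathcal E}(0)$ on $\mathcal H_K$. This covers least squares on $\mathcal H_K$ with any penalty or constraint chosen from the inputs. It also covers batch gradient descent stopped at any fixed time.

**Theorem 4.4.** *There is $c>0$ such that the following holds for the kernel (4.1) with $1\le D\le c\sqrt T$. The minimax risk satisfies $\mathcal R_T\le72/T$. Yet for some symmetric $\delta$, every risk based estimator satisfies*
$$\sup_{\rho\in\mathcal P_\delta}\mathbb E\|\hat f-f_\rho\|_2^2\ge cD/T .$$

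Taking $D\asymp\sqrt T$ gives the gap between $T^{-1}$ and $T^{-1/2}$.

### 4.3. Further discussions

- **Eigenvalues do not determine the rate.** Take antisymmetric Chebyshev kernels with eigenvalues proportional to $n^{-b}$, $b>1$. By Corollary 1, placing them on the star $\{(n,0)\}$ gives the rate $T^{-b/(b+1)}$. Placing them on the matching $\{(2n+1,2n)\}$ gives $T^{-1}$.

- **The scale parameter.** In [18], a small $\sigma$ improves the bound on the excess of $\mathcal E_\sigma$, a risk that itself shrinks with $\sigma$. Under the Gaussian noise of Theorem 4.1(ii), $f_\sigma=f_\rho$ for all $\sigma$. Hence no choice of $\sigma$ brings the worst-case $L^2$ error below the order $\mathcal V_T$.

- **Why least squares can fail.** Pairs that share a sample point have correlated errors. Theorem 4.4 is an extreme form of the classical inefficiency of ordinary least squares under correlation. A suitable norming kernel removes the loss in the worst case without estimating the correlation.

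- **What is not determined.** A particular reducing function may allow faster rates than $\mathcal R_T$. For bounded $\delta$, our general bounds differ by a factor $\log T$. For finite $\sigma$, skewed noise and a general kernel, the minimax risk for $f_\sigma$ is only placed between the bounds of Theorems 4.1 and 4.3.

## 5. Proofs

### 5.1. Some lemmas

All Hilbert spaces below are separable, and tensor products carry the Hilbert–Schmidt norm. The first lemma is the little Grothendieck inequality (see [14]). We recall its short proof.

**Lemma 5.1.** *Let $\varphi$ and $v$ be bounded measurable Hilbert-valued maps on a probability space, with $\|v\|\le1$. Then*
$$\Big\|\int v\otimes\varphi\Big\|^2\le\frac\pi2\sup_{|a|\le1}\Big\|\int a\varphi\Big\|^2 .$$

*Proof.* By monotone convergence we may assume that $v$ takes values in $\mathbb R^k$. Let $\xi$ be standard Gaussian in $\mathbb R^k$, and put $a=\|v\|\operatorname{sign}\langle v,\xi\rangle$. Then $\mathbb E[a\xi_l]=\sqrt{2/\pi}\,v_l$. Bessel's inequality gives $\mathbb E\|\int a\varphi\|^2\ge\frac2\pi\sum_l\|\int v_l\varphi\|^2$. ∎

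**Lemma 5.2.** *Let $h(z,z')$ take values in a Hilbert space $H$, with $\mathbb E[\|h\|^2\mid x,x']\le b$. Put $F(z,z')=h(z,z')\otimes G_{(x,x')}$, $F_1(z)=\mathbb E_{z'}F$ and $F_2(z')=\mathbb E_zF$. Then*
$$\mathbb E\|F_1\|^2+\mathbb E\|F_2\|^2\le\frac\pi2b\,\mathcal M(G),\qquad\mathbb E\Big\|\frac1N\sum_{i\ne j}F(z_i,z_j)-\mathbb EF\Big\|^2\le4b\,\mathcal S_T(G).$$

*Proof.* Fix $x$, and let $v(x')$ be the function $y\mapsto\mathbb E[h\mid x,y,x']$. Its norm in $L^2(\rho(\cdot\mid x);H)$ is at most $\sqrt b$. Lemma 5.1 gives $\mathbb E[\|F_1\|^2\mid x]\le\frac\pi2b\,m_1(x)$. The same argument applies to $F_2$.

Hoeffding's decomposition splits the centred average into two orthogonal parts. The first is the mean of the independent variables $(F_1+F_2)(z_i)-2\mathbb EF$, and has second moment at most $\pi b\mathcal M(G)/T$. In the second, terms from different unordered pairs are orthogonal. Its second moment is at most $2\mathbb E\|F\|^2/N\le4b\mathcal N(G)/T^2$. ∎

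**Lemma 5.3.** *If $x,x_1,\dots,x_n$ are independent with law $\mu$, then*
$$\mathbb E\sup_{|a_j|\le1}\Big\|\frac1n\sum_ja_jG_{(x,x_j)}\Big\|_G^2\le2\mathcal M(G)+\frac{32\,\mathcal N(G)}n .$$
*The same holds for $G_{(x_j,x)}$.*

*Proof.* The supremum of the norm equals $\sup_{\|g\|_G\le1}\frac1n\sum_j|g(x,x_j)|$. This is at most $\sqrt{m_1(x)}+Z$, where $Z$ is the largest absolute deviation of these averages from their means given $x$. Let $\chi_j$ be independent random signs. Symmetrization and contraction [9, Lemma 6.3 and Theorem 4.12] each cost a factor $2$ in $L^2$. Therefore
$$\mathbb EZ^2\le16\,\mathbb E\Big\|\frac1n\sum_j\chi_jG_{(x,x_j)}\Big\|_G^2=\frac{16\,\mathcal N(G)}n.\qquad∎$$

**Lemma 5.4.** *Let $\Xi=\sup_{f\in B}\max\{\|f\|_T^2-2\|f\|_2^2,\ \|f\|_2^2-2\|f\|_T^2\}$. Then $\mathbb E\,\Xi\le C\log T/T$.*

*Proof.* We use Oliveira's dimension-free form of Rudelson's inequality [12]. For i.i.d. vectors with $\|\xi_i\|\le M$ and $\|\mathbb E\,\xi_1\otimes\xi_1\|_{\rm op}\le1$, it gives
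$$\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|_{\rm op}>\frac12\Big)\le(2n)^2e^{-cn/M^2}.$$
Take $\xi_i=K^\lambda_{(x_{2i-1},x_{2i})}$, $M^2=1/\lambda$ and $\lambda=C\log T/T$. With probability at least $1-1/T$, we get $|\|f\|_T^2-\|f\|_2^2|\le\frac12\|f\|_\lambda^2$ for all $f$, and so $\Xi\le\lambda$. In every case $0\le\Xi\le1$. ∎

### 5.2. Proofs of main results

The lower bound rests on the following dual form of (2.2). It produces a random target that splits into a row part, a column part and a pair part, each hard to detect.

**Proposition 2.** *Let $\epsilon>0$. There exist*

- *disjoint Borel sets $X_1,\dots,X_n$ with masses $\mu_a>0$ summing to one,*
- *vectors $u_{ab},u'_{ab}$ in the unit ball of $\mathbb R^n$,*
- *a finite-dimensional subspace $E\subset\mathcal H_K$, and*
- *$f_\zeta\in E$, $\theta_a,\theta'_a\in\mathbb R^n$ and $\gamma_{ab}\in\mathbb R$, all depending linearly on $\zeta\in E$,*

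*with the following properties. A bar denotes averaging over the cells $X_a\times X_b$.*

*(a) $\|K_w-\bar K_w\|_K\le\epsilon$ on every cell.*

*(b) $\bar f_\zeta=\langle\theta_a,u_{ab}\rangle+\langle\theta'_b,u'_{ab}\rangle+\gamma_{ab}$ on $X_a\times X_b$.*

*(c) $\|f_\zeta\|_K\le\|\zeta\|_K$, and*
$$T\sum_a\mu_a(|\theta_a|^2+|\theta'_a|^2)+T^2\sum_{a,b}\mu_a\mu_b\gamma_{ab}^2\le\|\zeta\|_K^2 .\tag{5.1}$$

*(d) For standard Gaussian $\zeta$ in $E$, we have $\mathbb E\|f_\zeta\|_K^2\le1$ and $v:=\mathbb E\|\bar f_\zeta\|_2^2\ge\mathcal V_T-\epsilon^2$.*

*Proof.* The map $w\mapsto K_w$ is uniformly continuous. A fine partition, with null sets discarded, therefore gives (a). Let $E$ be the span of the $\bar K_w$. Let $\mathcal F\subset L^2(\mu^2)$ be the space of functions constant on cells, and define $S:E\to\mathcal F$ by $Sf=\bar f$.

Each choice of vectors $u_{ab},u'_{ab}$ in the unit ball defines an invertible positive operator $\Sigma$ on $\mathcal F$ by
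$$\langle g,\Sigma g\rangle=\frac1T\sum_a\mu_a\Big|\sum_b\mu_bg_{ab}u_{ab}\Big|^2+\frac1T\sum_b\mu_b\Big|\sum_a\mu_ag_{ab}u'_{ab}\Big|^2+\frac{\|g\|_2^2}{T^2}.$$
This is affine in the Gram matrices of $(u_{ab})_b$ and $(u'_{ab})_a$. Hence these operators form a compact convex set $\mathcal C$.

Suppose that $\lambda\ge0$ and an operator $\Gamma\succeq0$ on $\mathcal F$ satisfy
$$S^*S\preceq S^*\Gamma S+\lambda I.\tag{5.2}$$
Write $\Gamma=\sum_kg_k\otimes g_k$ and put $G(w,w')=\sum_kg_k(w)g_k(w')$. For $f\in\mathcal H_K$, the function $\bar f$ depends only on the projection of $f$ onto $E$. So (a) and (5.2) give
$$\|f\|_2^2=\|\bar f\|_2^2+\|f-\bar f\|_2^2\le\|L_Gf\|_G^2+(\lambda+\epsilon^2)\|f\|_K^2 .$$
Taking all $u_{ab},u'_{ab}$ on one line shows that $\mathcal S_T(G)\le\max_{\Sigma\in\mathcal C}\operatorname{tr}\Gamma\Sigma$. Therefore
$$v:=\inf_{(5.2)}\ \max_{\Sigma\in\mathcal C}\ (\lambda+\operatorname{tr}\Gamma\Sigma)\ge\mathcal V_T-\epsilon^2 .$$

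By the minimax theorem, $v=\inf_{(5.2)}(\lambda+\operatorname{tr}\Gamma\Sigma)$ for one $\Sigma\in\mathcal C$. Fix this $\Sigma$ and its vectors. The last semidefinite program is strictly feasible, so its dual attains the value $v$. That is, there is $\Omega\succeq0$ on $E$ with
$$\operatorname{tr}\Omega\le1,\qquad S\Omega S^*\preceq\Sigma,\qquad\operatorname{tr}S\Omega S^*=v .$$
Put $f_\zeta=\Omega^{1/2}\zeta$. This gives (d) and the first part of (c).

Give the triples $(\theta,\theta',\gamma)$ the Hilbert norm whose square is the left side of (5.1). Let $\Lambda$ map a triple to the right side of (b). Computing the adjoint gives $\|\Lambda^*g\|^2=\langle g,\Sigma g\rangle$, so $\Lambda\Lambda^*=\Sigma$. Define
$$(\theta,\theta',\gamma)=\Lambda^*\Sigma^{-1}S\Omega^{1/2}\zeta .$$
Then (b) holds. The norm of this triple is $\|\Sigma^{-1/2}S\Omega^{1/2}\zeta\|_2$, which is at most $\|\zeta\|_K$ because $S\Omega S^*\preceq\Sigma$. ∎

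**Proof of Theorem 4.1.** (i) By induction, $U_T=N^{-1}\sum_{i\ne j}\delta_{ij}G_{(x_i,x_j)}$, whose mean is $L_Gf_\rho$. Put $Af=(L_Gf,\sqrt\lambda f)$. Then $Af_{T+1}$ is the orthogonal projection of $(U_T,0)$ onto the range of $A$. By (2.1),
$$\|f_{T+1}-f_\rho\|_2^2\le\|A(f_{T+1}-f_\rho)\|^2\le\|U_T-L_Gf_\rho\|_G^2+\lambda .$$
Now apply Lemma 5.2 with $h=\delta$ and $b=2$.

(ii) We may assume $\mathcal V_T>0$. Apply Proposition 2 with $\epsilon^2\le\min\{1/T,\mathcal V_T/2\}$. Let $0<\tau\le1/2$ and $c_0=\tau/8$. Below, $f,\theta,\theta',\gamma$ denote the values of the linear maps at $c_0\zeta$.

*Step 1: the labels.* The off-diagonal part of $[0,1)^2$ is the disjoint union of the squares $I\times I'$, where $I,I'$ are the two halves of a dyadic interval, in either order. A *tile* is a set
$$Q=Q'\times Q''=(X_a\times I)\times(X_b\times I').$$
Put $|Q|=\mu_a\mu_b|I||I'|$ and $\gamma_Q=\gamma_{ab}$. Note that $Q'\cap Q''=\emptyset$.

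The law $\rho$ is indexed by $\zeta$ and by real numbers $r_Q$, one for each tile. Given $x\in X_a$, the label $y$ consists of:

- $x$ itself, and a uniform variable $\omega\in[0,1)$;
- the vectors $y_{\rm row}=\theta_a+\tau\xi$ and $y_{\rm col}=\theta'_a+\tau\xi'$ in $\mathbb R^n$;
- the vector $y_E=f+(\tau/\epsilon)\xi''$ in $E$;
- for each tile, a number $y_Q$. It equals $\gamma_Q-r_Q+\tau\xi_Q$ if $(x,\omega)\in Q'$, equals $r_Q$ if $(x,\omega)\in Q''$, and is $0$ otherwise.

All the $\xi$'s are independent standard Gaussians, drawn afresh for each label. The label space is an uncountable standard Borel space, so we may identify it with $\mathbb R$.

For almost every two labels, $((x,\omega),(x',\omega'))$ lies in a unique tile $Q$, with $w=(x,x')\in X_a\times X_b$. Define
$$\delta(y,y')=\langle y_{\rm row},u_{ab}\rangle+\langle y'_{\rm col},u'_{ab}\rangle+y_Q+y'_Q+\langle y_E,K_w-\bar K_w\rangle_K,$$
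and put $\delta=0$ if there is no such tile. This function does not depend on $\zeta$ or $(r_Q)$.

The term $r_Q$ cancels. By (a) and (b), given $x,x'$, the response is Gaussian with mean $f(x,x')$ and variance at most $4\tau^2\le1$. Hence $\rho\in\mathcal P_\delta$ whenever $f\in B$.

*Step 2: the information in the sample.* Take $\zeta$ standard Gaussian and $r_Q\sim N(0,1/|Q|)$, all independent. Condition on all $(x_i,\omega_i)$, with $x_i\in X_{a_i}$. Let $n'_Q$ and $n''_Q$ count those lying in $Q'$ and $Q''$.

If $n''_Q\ge1$, the $Q$-coordinates of the sample amount to $r_Q$ and $n'_Q\le n'_Qn''_Q$ independent $N(\gamma_Q,\tau^2)$ observations. If $n''_Q=0$, we reveal $\gamma_Q-r_Q$ to the estimator. This is one $N(\gamma_Q,1/|Q|)$ observation, and the $Q$-coordinates then add only independent noise.

The data are thus countably many independent Gaussian linear observations of $\zeta$. The posterior of $\zeta$ is Gaussian with covariance $(I+J)^{-1}$, where $J\succeq0$ depends only on the $(x_i,\omega_i)$ and
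$$\langle\zeta,J\zeta\rangle\le\frac1{\tau^2}\Big(\sum_i(|\theta_{a_i}|^2+|\theta'_{a_i}|^2)+\sum_Q(n'_Qn''_Q+|Q|)\gamma_Q^2+T\epsilon^2\|f\|_K^2\Big).$$
This is the usual formula for finitely many observations, and it passes to the limit by martingale convergence.

Since $Q'\cap Q''=\emptyset$, we have $\mathbb E\,n'_Qn''_Q=T(T-1)|Q|$. Also $\sum_Q|Q|\gamma_Q^2=\sum\mu_a\mu_b\gamma_{ab}^2$. Property (c) now gives
$$\mathbb EJ\preceq2c_0^2\tau^{-2}I=I/32 .$$

*Step 3: the error of any estimator.* Let $H$ be the positive operator with $\langle\zeta,H\zeta\rangle=\|\bar f\|_2^2$. By (d), $\operatorname{tr}H=c_0^2v$. The posterior covariance of $\bar f$ has trace
$$\operatorname{tr}H(I+J)^{-1}\ge\operatorname{tr}H-\operatorname{tr}HJ .$$
By Markov's inequality, this is at least $c_0^2v/2$ with probability at least $15/16$.

A centred Gaussian vector $W$ satisfies $\mathbb E\|W\|^4\le3(\mathbb E\|W\|^2)^2$. Among balls of a given radius, the centred one has the largest probability [1]. The Paley–Zygmund inequality therefore gives
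$$\mathbb P\big(\|W-g\|^2\ge\tfrac12\mathbb E\|W\|^2\big)\ge\tfrac1{12}\qquad\text{for every }g .$$
Averaging over cells is a contraction of $L^2$, and $\mathbb P(f\notin B)\le c_0^2\le1/256$ by (d). So for every estimator,
$$\mathbb P\Big(\|\hat f-f\|_2^2\ge\frac{c_0^2v}4,\ f\in B\Big)\ge\frac{15}{16}\cdot\frac1{12}-\frac1{256}=\frac1{16}+\frac3{256}.\tag{5.3}$$
Hence some $\rho\in\mathcal P_\delta$ has risk at least $c_0^2v/64\ge2^{-13}\tau^2\mathcal V_T$. Take $\tau=1/2$.

(iii) Let $q=1/(256T)$, and use the same construction with $8\tau^2=1/\log(1/q)$. Let $\delta^\circ$ be $\delta$ clipped to $[-2,2]$. Put $b_f(w)=f(w)-\mathbb E[\delta^\circ\mid w]$, which depends only on $f$ and $w$. If $f\in B$, then $|f|\le1$, and
$$|b_f(w)|\le\int_1^\infty2e^{-t^2/(8\tau^2)}dt\le q .$$

Append $f$ to each label independently with probability $q$. The new reducing function is $\delta^\circ+b_f(w)/q$ when the first label carries some $f\in B$, and $\delta^\circ$ otherwise. It is bounded by $3$. For $f\in B$, its conditional mean is $f$ and its conditional variance is at most $4\tau^2+q\le1$.

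The probability that any label carries $f$ is at most $1/256$. So the event in (5.3) still has probability at least $1/16$, and the bound $2^{-13}\tau^2\mathcal V_T$ follows as before.

For the last assertion, replace $\delta(y,y')$ by $\frac12(\delta(y,y')\pm\delta(y',y))$. This preserves the sample, the conditional mean and the bounds. In (ii) it also preserves Gaussianity, because the two terms are jointly Gaussian given $x,x'$. ∎

**Proof of Theorem 4.2.** Let $(\lambda,\mathbf G)$ be the chosen solution, with objective value $\widehat{\mathcal V}$. Put $e=\hat f-f_\rho$ and $\xi_{ij}=\delta_{ij}-f_\rho(x_i,x_j)$. Then $\|e\|_K\le2$ and $|e|_{\mathbf G}\le2|\xi|_{\mathbf G}$. By (3.3),
$$\|e\|_2^2\le2\|e\|_T^2+4\Xi\le8|\xi|_{\mathbf G}^2+8\lambda+4\Xi .$$

Condition on the inputs. Hoeffding's decomposition gives $\xi_{ij}=a_{ij}(y_i)+b_{ij}(y_j)+c_{ij}(y_i,y_j)$, with each term of variance at most one. The covariance matrices of $(a_{ij})_j$ and $(b_{ji})_j$ are therefore admissible in the definition of $\nu$. The orthogonality used in Lemma 5.2 gives
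$$\mathbb E\big[|\xi|_{\mathbf G}^2\mid x_1,\dots,x_T\big]\le2\widehat{\mathcal S}(\mathbf G).$$
Thus $\mathbb E\|e\|_2^2\le16\,\mathbb E\widehat{\mathcal V}+4\,\mathbb E\,\Xi$.

It remains to bound $\mathbb E\widehat{\mathcal V}$. Let $(\lambda',G)$ be any norming pair, and let $\mathbf G'$ be the Gram matrix of $G$ on the sample pairs. Let $Z$ be the norm of the centred average in Lemma 5.2 for $h=K_{(x,x')}$. Then $\mathbb EZ^2\le4\mathcal S_T(G)$, and $\|L_Gf\|_G\le|f|_{\mathbf G'}+Z\|f\|_K$ for all $f$. Consequently
$$\|f\|_T^2\le2\|f\|_2^2+\Xi\|f\|_K^2\le4|f|_{\mathbf G'}^2+(4Z^2+2\lambda'+\Xi)\|f\|_K^2 .$$
So $(4Z^2+2\lambda'+\Xi,\ 4\mathbf G')$ satisfies (3.3).

Lemma 5.1, applied to the empirical measure of each slice, and Lemma 5.3 give $\mathbb E\widehat{\mathcal S}(\mathbf G')\le C\mathcal S_T(G)$. Hence $\mathbb E\widehat{\mathcal V}\le C\mathcal V_T+\mathbb E\,\Xi$. Lemma 5.4 completes the proof. ∎

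**Proof of Theorem 4.3.** Write $\mathcal M=\mathcal M(K^\lambda)$, $\mathcal N=\mathcal N(K^\lambda)$, $e=f_t-f_\sigma$ and $A_t=\mathbb E\|e\|_\lambda^2$. Since $\Pi$ is nonexpansive,
$$A_{t+1}\le A_t-2\eta_t\,\mathbb E\langle e,g_t\rangle_\lambda+\eta_t^2\,\mathbb E\|g_t\|_\lambda^2 .\tag{5.4}$$

(i) *The last term.* The derivative $V_\sigma'$ is $1$-Lipschitz and vanishes at $0$. Hence
$$V_\sigma'(f_t(x_t,x_j)-\delta_{tj})=a_j+V_\sigma'(-\delta_{tj}),\qquad|a_j|\le1 .$$
Lemma 5.3 bounds the contribution of the $a_j$. Given $z_t$, the other contribution is an i.i.d. average. The first bound of Lemma 5.2 shows that its second moment is at most $\pi\mathcal M+2\mathcal N/(t-1)$. Thus $\mathbb E\|g_t\|_\lambda^2\le C(\mathcal M+\mathcal N/t)$.

(ii) *The middle term.* The loss is convex, $V_\sigma''\ge2c_\sigma$ on $[-3,3]$, and $|f_t|,|f_\sigma|\le1$. So
$$V_\sigma'(f_t(w)-\delta)\,e(w)\ge V_\sigma'(f_\sigma(w)-\delta)\,e(w)+2c_\sigma1_{\{|\delta|\le2\}}e(w)^2 .$$
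The right side equals $\langle F,(1,e)\otimes e\rangle$, where $F=h\otimes K^\lambda_w$ and
$$h=\big(V_\sigma'(f_\sigma(w)-\delta),\ 2c_\sigma1_{\{|\delta|\le2\}}K_w\big)\in\mathbb R\oplus\mathcal H_K .$$
The function $F$ does not depend on the iterate. We have $\mathbb E[\|h\|^2\mid w]\le7$ and $\|(1,e)\otimes e\|\le\sqrt5\,\|e\|_\lambda$.

Optimality of $f_\sigma$ over $B$ makes the population mean of the linear term nonnegative. Also $\mathbb P(|\delta|\le2\mid w)\ge1/2$. Therefore
$$\langle\mathbb EF,(1,e)\otimes e\rangle\ge c_\sigma\|e\|_2^2\ge c_\sigma(\|e\|_\lambda^2-4\lambda).$$
Let $Z_t=\|\frac1{t-1}\sum_{j<t}F_2(z_j)-\mathbb EF\|$. By Lemma 5.2, $\mathbb EZ_t^2\le C\mathcal M/t$. Integrating over $z_t$, which is independent of $f_t$, gives
$$\mathbb E_{z_t}\langle e,g_t\rangle_\lambda\ge c_\sigma(\|e\|_\lambda^2-4\lambda)-\sqrt5Z_t\|e\|_\lambda\ge\frac{c_\sigma}2\|e\|_\lambda^2-4c_\sigma\lambda-\frac{5Z_t^2}{2c_\sigma}.$$

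Substituting (i) and (ii) into (5.4), we obtain
$$A_{t+1}\le\frac{t-2}{t+1}A_t+C\Big(\frac\lambda t+\frac{\mathcal M}{c_\sigma^2t^2}+\frac{\mathcal N}{c_\sigma^2t^3}\Big).$$
Multiply by $(t+1)t(t-1)$ and sum over $2\le t\le T$. The sum telescopes and gives the first claim.

If $f_\sigma$ minimizes $\mathcal E_\sigma$ over $\mathcal H_K$, the gradient vanishes there. Since $V_\sigma''\le1$, we then have $\mathcal E_\sigma(f)-\mathcal E_\sigma(f_\sigma)\le\frac12\|f-f_\sigma\|_2^2$. ∎

**Proof of Corollary 1.** Constants here may depend on $\alpha,\beta$. By [15, Theorem 7.32.2],
$$|p_j(\cos t)|\le C(t+1/j)^{-\alpha-1/2}\qquad(j\ge1,\ 0\le t\le\pi/2),$$
and the same holds at the other endpoint with $\beta$. Since $d\mu\asymp t^{2\alpha+1}dt$ in this range, the function $P=\sup_jp_j^2$ is $\mu$-integrable. It is bounded if $\alpha,\beta\le-1/2$.

*Upper bounds.* Let $G$ have the form (2.3) with coefficients $\omega_{jk}$. In systems 2 and 3, put $\omega_{kj}=\omega_{jk}$. A function $g=\sum c_{jk}\,p_j\otimes p_k$ in $\mathcal H_G$ has $\|g\|_G^2=\sum c_{jk}^2/\omega_{jk}$. By Cauchy–Schwarz,
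$$\int g(x,x')^2d\mu(x')=\sum_k\Big(\sum_jc_{jk}p_j(x)\Big)^2\le P(x)\,\|g\|_G^2\,\sup_k\sum_j\omega_{jk}.$$
The same argument applies in the other variable. So $\mathcal M(G)$ is at most $C$ times the maximum weighted degree.

Take $\omega_{jk}=1_{\{\lambda_{jk}>\lambda\}}$. Then $(\lambda,G)$ is norming, $\mathcal M(G)\le C\Delta(\lambda)$, and $\mathcal N(G)\le1/\lambda$. This gives $\mathcal V_T\le C(\lambda+\Delta(\lambda)/T)$ whenever $\lambda\ge1/T$ or $\Delta(\lambda)=0$. In the remaining case, the bound at $1/T$ implies the bound at $\lambda$.

For $G=K^\lambda$ we have $\omega_{jk}\le\sum_{l\ge0}2^{-l}1_{\{\lambda_{jk}>2^{-l}\lambda\}}$. Therefore
$$\mathcal M(K^\lambda)\le C\sum_{l\ge0}2^{-l}\Delta(2^{-l}\lambda).$$
Under the decay assumption this is $O(\lambda^{-\gamma})$. Theorem 4.3 gives the rate, because $\mathcal N(K^\lambda)/T^2\le\lambda$ for $\lambda\ge1/T$.

*Lower bound.* Let $(\lambda,G)$ be norming. By hypothesis, the graph at level $2\lambda$ has a vertex $k$ of degree $\Delta(2\lambda)$ with $\|p_k\|_\infty\le C$. For an edge joining $j$ and $k$, inequality (2.1) applied to its basis function gives
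$$\tfrac12\le\|L_G(p_j\otimes p_k)\|_G^2+\|L_G(p_k\otimes p_j)\|_G^2 .$$
At least $\Delta(2\lambda)/2$ distinct indices $j$ occur. By Bessel's inequality,
$$\sum_j\|L_G(p_j\otimes p_k)\|_G^2\le\int\Big\|\int p_k(x')G_{(x,x')}\,d\mu(x')\Big\|_G^2d\mu(x)\le C\int m_1\,d\mu,$$
and likewise for the other sum. Hence $\mathcal M(G)\ge c\Delta(2\lambda)$. Now apply Theorem 4.1. ∎

**Proof of Corollary 2.** Constants here may depend on $\Phi,\mu,s$. Put $\ell=T^{-1/(2s+m-r)}$. Let $Q$ range over the $O(\ell^{-m})$ half-open grid cubes of side $\ell$ that meet $\Phi(X^2)$.

*Upper bound.* Let $\lambda=\ell^{2s}$ and $\|g\|_\lambda\le1$. Write $g=h\circ\Phi$ with $\|h\|_{H^s}^2\le C/\lambda$. By local polynomial approximation [2, Section 4.3], there are polynomials $\pi_Q$ of degree less than $s$ with
$$\sum_Q\sup_Q|h-\pi_Q|^2\le C\ell^{2s-m}\|h\|_{H^s}^2\le C\ell^{-m}.$$
Put $g_Q=(1_Q\pi_Q)\circ\Phi$ and $g_0=g-\sum_Qg_Q$. By (R1), $\|g_0\|_2\le C$, and so $\sum_Q\|g_Q\|_2^2\le C$. By (R2), $\int g_0(x,x')^2d\mu(x')\le C\ell^{r-m}$.

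Let $k_Q$ be the sum of squares of an $L^2(\mu^2)$-orthonormal basis of the functions $(1_Q\pi)\circ\Phi$ with $\deg\pi<s$. Then $\int k_Q\,d\mu^2\le C$. Outside a null set independent of $g$, we have $|g_Q|\le\|g_Q\|_2\sqrt{k_Q}$. Two applications of Cauchy–Schwarz and (R2) give
$$\Big(\int\sum_Q|g_Q(x,x')|\,d\mu(x')\Big)^2\le C\ell^r\sum_Q\int k_Q(x,x')\,d\mu(x').$$
The right side does not depend on $g$, and its integral in $x$ is $O(\ell^{r-m})$. The other variable is treated in the same way. Hence $\mathcal M(K^\lambda)/T\le C\ell^{r-m}/T=C\lambda$.

Since $\lambda\ge1/T$, we also have $\mathcal N(K^\lambda)/T^2\le\lambda$. Proposition 1 and Theorems 4.1 and 4.3 give both upper bounds.

*Lower bound.* Take rescaled smooth bumps $\psi_Q$, equal to one on $Q$ and supported in the concentric cube of side $3\ell$. The functions $f_Q=\psi_Q\circ\Phi$ satisfy $\sum_Qf_Q^2\le C$ and $\|f_Q\|_K^2\le C\ell^{m-2s}$.

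Let $W_Q=\{x:f_Q(x,\cdot)\not\equiv0\}$. By (R3), $\sum_Q\mu(W_Q)\le C\ell^{-r}$. Call $Q$ good if $\mu(W_Q)\le C_1\ell^{m-r}$. At most $C\ell^{-m}/C_1$ cubes are not good. For large $C_1$, (R1) then gives $\sum_{\rm good}\|f_Q\|_2^2\ge1/2$.

Let $(\lambda,G)$ be any norming pair. By Cauchy–Schwarz on $W_Q$ and Lemma 5.1,
$$\sum_{\rm good}\|L_Gf_Q\|_G^2\le C_1\ell^{m-r}\int\sum_Q\Big\|\int f_Q(x,x')G_{(x,x')}\,d\mu(x')\Big\|_G^2d\mu(x)\le C\ell^{m-r}\mathcal M(G).$$
Summing (2.1) over the good cubes yields
$$\tfrac12\le C\ell^{m-r}\mathcal M(G)+C\lambda\ell^{-2s}=C\ell^{-2s}\big(\mathcal M(G)/T+\lambda\big).$$
Thus $\mathcal V_T\ge c\ell^{2s}$, and Theorem 4.1 applies. ∎

**Proof of Theorem 4.4.** The $\phi_k$ are orthonormal. So $f=\sum\theta_k\phi_k$ has $\|f\|_2^2=|\theta|^2$ and $\|f\|_K^2=6D|\theta|^2$. Take
$$G\big((x,x'),(u,u')\big)=3\sum_{k\le D}e_k(x-x')\,e_k(u-u').$$
Then $\|L_Gf\|_G^2=|\theta|^2$, so $(\lambda,G)$ is norming for every $\lambda>0$. Every slice of a function $g\in\mathcal H_G$ has squared $L^2$ norm $3\|g\|_G^2$. Hence $\mathcal M(G)\le6$, while $\mathcal N(G)=3D\le3T$. Theorem 4.1 gives $\mathcal R_T\le72/T$.

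For the lower bound, let the label encode $(x,f,\xi)$, with $\xi$ an independent standard Gaussian. Define
$$\delta(y,y')=\tfrac12\big(f(x,x')+f'(x,x')+\xi+\xi'\big).$$
Under $\rho$ all labels carry the same $f$, so $\rho\in\mathcal P_\delta$ when $f\in B$.

Write $\phi=(\phi_k)_{k\le D}$ and $\psi_i=\frac1{T-1}\sum_{j\ne i}\phi(x_i,x_j)$. A risk based estimator depends only on the inputs and on
$$\frac1N\sum_{i\ne j}\delta_{ij}\phi(x_i,x_j)=\widehat\Gamma\theta+\frac1T\sum_i\xi_i\psi_i,\qquad\widehat\Gamma=\frac1N\sum_{i\ne j}\phi(x_i,x_j)\phi(x_i,x_j)^\top .$$
Given the inputs, this vector is Gaussian with covariance $\widehat\Psi/T$, where $\widehat\Psi=\frac1T\sum_i\psi_i\psi_i^\top$.

Let $\mathbf e=(e_k)_{k\le D}$. Both $\widehat\Gamma$ and $\frac1T\sum_i\mathbf e(x_i)\mathbf e(x_i)^\top$ have mean $I$, and their entries have variance $O(1/T)$. Their expected squared Frobenius distances from $I$ are thus $O(D^2/T)$. Also $\mathbb E|\psi_i-\mathbf e(x_i)/\sqrt3|^2\le D/(T-1)$. For small $c$, Markov's inequality shows that $\widehat\Gamma\preceq2I$ and $\widehat\Psi\succeq I/4$ with probability at least $1/2$.

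On this event, the Kullback–Leibler divergence between the parameters $\theta$ and $\theta'$ is at most $8T|\theta-\theta'|^2$. Let $\theta$ be uniform on $\{-a,a\}^D$, with $a=1/(8\sqrt T)$. Then $f\in B$. By Pinsker's inequality, neighbouring vertices give laws at total variation distance at most $1/2$. As in Assouad's lemma [17], each sign is therefore guessed wrongly with probability at least $1/4$. The average risk is at least $\frac12\cdot\frac14Da^2=D/(512T)$. ∎

## References

[1] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. Amer. Math. Soc.*, 6 (1955), 170–176.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd edition, Springer, 2008.

[3] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.*, 7 (2007), 331–368.

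[4] S. Clémençon, G. Lugosi and N. Vayatis, Ranking and empirical minimization of U-statistics, *Ann. Statist.*, 36 (2008), 844–874.

[5] D. L. Donoho, R. C. Liu and B. MacGibbon, Minimax risk over hyperrectangles, and implications, *Ann. Statist.*, 18 (1990), 1416–1437.

[6] B. S. Graham, F. Niu and J. L. Powell, Minimax risk and uniform convergence rates for nonparametric dyadic regression, arXiv:2012.08444.

[7] Z. C. Guo, Y. Ying and D. X. Zhou, Online regularized learning with pairwise loss functions, *Adv. Comput. Math.*, 43 (2017), 127–150.

[8] A. Juditsky and A. Nemirovski, Near-optimality of linear recovery from indirect observations, *Math. Stat. Learn.*, 1 (2018), 171–225.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[10] J. Lin, Y. Lei, B. Zhang and D. X. Zhou, Online pairwise learning algorithms with convex loss functions, *Inform. Sci.*, 406–407 (2017), 57–70.

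[11] K. Muandet, W. Jitkrittum and J. Kübler, Kernel conditional moment test via maximum moment restriction, in *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020.

[12] R. I. Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, *Electron. Commun. Probab.*, 15 (2010), 203–212.

[13] R. Pathak, M. J. Wainwright and L. Xiao, Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints, *Ann. Statist.*, 52 (2024).

[14] G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.*, 49 (2012), 237–323.

[15] G. Szegő, *Orthogonal Polynomials*, 4th edition, American Mathematical Society, 1975.

[16] R. Thérézien, S. Clémençon, F. Girard and H. El-Abdouni, On pairwise quantile regression: statistical guarantees and applications, arXiv:2607.04431.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

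[18] S. Wang, Z. Chen and B. Sheng, Convergence of online pairwise regression learning with quadratic loss, *Commun. Pure Appl. Anal.*, 19 (2020), 4023–4054.

[19] Y. Ying and D. X. Zhou, Online pairwise learning algorithms, *Neural Comput.*, 28 (2016), 743–777.

[20] T. Zhang and N. Simon, A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, *Ann. Statist.*, 50 (2022), 2848–2871.

[21] Y. Zhao, J. Fan and L. Shi, Learning rates for regularized least squares ranking algorithm, *Anal. Appl.*, 15 (2017), 815–836.

[22] J. Zhou, S. Huang, H. Feng, P. Wang and D. X. Zhou, Fine-grained analysis of non-parametric estimation for pairwise learning, arXiv:2305.19640.
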